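# Two-edge connected subgraphs with bounded rings: A short proof of the facet theorem for cycle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the polytope of the 2-edge connected spanning subgraphs in which every edge lies on a cycle of length at most $K$, where $K\ge 3$. Fortz, Mahjoub, McCormick and Pesneau introduced the cycle inequalities for this polytope and determined, for complete graphs, exactly which of them define facets. We give a short proof of their theorem. Necessity is obtained by counting along one cycle. Sufficiency is obtained from one sparse construction, a cycle with a chord to which the other nodes are attached by triangles, and needs no case analysis. We also prove their two companion results: cycle and cut inequalities give an integer programming formulation, and cycle inequalities can be separated at any nonnegative rational point in polynomial time when $K\le 4$.

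## 1. Introduction

A 2-edge connected network survives the failure of any one link, but the detour around that link may be long. Detours remain short if every link lies on a short cycle.

Let $G=(V,E)$ be a graph and $K\ge3$ an integer. A *ring* is a cycle with at most $K$ edges. We call $F\subseteq E$ a *solution* if $(V,F)$ is 2-edge connected and each edge of $F$ lies on a ring contained in $F$. The *2-edge connected subgraph with bounded rings problem* (2ECSBR) asks for a solution of minimum cost.

The node connectivity version was studied by Fortz, Labbé and Maffioli [5] and by Fortz and Labbé [4]. Fortz, Mahjoub, McCormick and Pesneau [6] treated the edge version, and their main contribution is the class of cycle inequalities. They showed that these inequalities, with the cut inequalities, formulate 2ECSBR [6, Theorems 1 and 2]. They characterized those that define facets when $G$ is complete [6, Theorem 5]. They also separated them in polynomial time for $K\le4$ [6, Lemma 1 and Theorem 6].

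Inequalities built on ordered partitions also occur for hop-constrained paths; see Dahl [3] and Huygens, Mahjoub and Pesneau [7]. Their separation leads to the problem of meeting all $(s,t)$-paths of bounded length by an edge set of minimum weight. For paths with at most three edges, this problem reduces to a maximum flow [6, 11], by ideas that go back to Itai, Perl and Shiloach [9]. For four edges it is NP-hard [1]. Kolman [10] describes it as a node labelling problem.

In this paper we simplify the proof of the facet characterization, which is the longest of the three arguments. The only earlier proof we know is that of [6]. Its main task is to show that certain edges have coefficient zero in every equation of the face. For this it deletes such an edge from a dense solution and checks, case by case, that all other edges still lie on rings. The check is carried out for an edge inside a class of the partition, and an edge between two classes is left as analogous.

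We instead build a sparse solution to which the edge can be *added*. This solution is feasible by construction, and it serves for both kinds of edges. For necessity, one count along a ring replaces the two domination arguments of [6]. We keep from [6] the choice of the chord, the two dense solutions used at the end of the proof, and the cut argument for the third facet condition.

We prove the other two results as well, so that the treatment of the cycle inequalities is complete, but we claim no new idea for them. The formulation uses the distance labelling of [6]. For separation we use the network of [6] and read its cuts directly as labellings, as in Bendali et al. [2] and Ishikawa [8]. This avoids the comparison of minimal cuts made in [6]. No result of these papers is assumed.

Section 2 gives the formulation and the dimension of the polytope. Section 3 contains the facet theorem and the separation algorithm, and Section 4 some final remarks.

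We end this section with notation. Graphs are undirected and loopless, complete graphs are simple, and $n=|V|$. We write $\delta(W)$ for the set of edges with exactly one end in $W$, and $[U,W]$ for the set of edges between disjoint node sets $U$ and $W$. The incidence vector of $F$ is $x^F$, and $x(F)=\sum_{e\in F}x_e$. We write $F+e$ and $F-e$ for the addition and deletion of an edge. The classes of a partition are nonempty.

Given a map $\ell:V\to\mathbb Z$, we call $\ell(v)$ the *level* of $v$. An edge is *long* if the levels of its ends differ by at least 2, and $L(\ell)$ is the set of long edges. A partition $(V_0,\dots,V_p)$ of $V$ is identified with the map that gives level $i$ to the nodes of $V_i$.

## 2. Formulation and associated polyhedron

Let $\mathcal P(G,K)$ be the convex hull of the incidence vectors of the solutions. An edge on a cycle is not a bridge. Hence $F$ is a solution as soon as $(V,F)$ is connected and every edge of $F$ lies on a ring in $F$.

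The *cut inequalities* are
$$x(\delta(W))\ge2,\qquad \emptyset\ne W\subsetneq V. \tag{2.1}$$
Let $\ell=(V_0,\dots,V_p)$ be a partition of $V$ with $p\ge K$, and let $e=st$ be an edge with $s\in V_0$ and $t\in V_p$. The associated *cycle inequality* is
$$x(T)\ge x_e,\qquad\text{where } T=L(\ell)-e. \tag{2.2}$$
The set $T$ is the one denoted by $T^e_\pi$ in [6].

For distinct nodes $s$ and $t$, an *$(s,t)$-labelling* is a map $\ell$ with $\ell(s)=0$, $\ell(t)=K$ and $1\le\ell(v)\le K-1$ for all other nodes $v$. It is *onto* if it takes all the values $0,\dots,K$. In that case it is a partition with $p=K$.

**Lemma 1.** *Let $H\subseteq E$ and let $s,t$ be distinct nodes. Every $(s,t)$-path in $H$ has at least $K$ edges if and only if $H\cap L(\ell)=\emptyset$ for some $(s,t)$-labelling $\ell$. If this holds and $(V,H)$ is connected, then $\ell$ can be chosen onto.*

*Proof.* Without long edges, a path needs $K$ edges to go from level 0 to level $K$.

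Conversely, let $d(v)$ be the distance from $s$ to $v$ in $(V,H)$, possibly infinite, and suppose $d(t)\ge K$. Put $\ell(t)=K$ and $\ell(v)=\min\{d(v),K-1\}$ for $v\ne t$. An edge of $H$ not incident to $t$ is not long, and every neighbour of $t$ in $H$ has level $K-1$. So $H\cap L(\ell)=\emptyset$. If $(V,H)$ is connected, the first $K$ nodes of a shortest $(s,t)$-path have levels $0,\dots,K-1$. $\square$

**Theorem 1** ([6, Theorems 1 and 2]). *Let $G$ be a graph and $K\ge3$. The incidence vector of every solution satisfies (2.1) and (2.2). Conversely, $F\subseteq E$ is a solution if $x^F$ satisfies (2.1) and the inequalities (2.2) with $p=K$.*

*Proof.* The cut inequalities hold for $x^F$ exactly when $(V,F)$ is 2-edge connected. If a solution contains $e$, a ring through $e$ gives an $(s,t)$-path that avoids $e$ and has fewer than $p$ edges. One of these edges is long, so (2.2) holds.

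Now let $(V,F)$ be 2-edge connected, and suppose $e=st\in F$ lies on no ring in $F$. Lemma 1, applied to the connected graph $(V,F-e)$, gives an onto labelling with no long edge in $F-e$. Its cycle inequality is violated by $x^F$. $\square$

**Lemma 2.** *If $G$ is complete and $n\ge4$, then $\mathcal P(G,K)$ is full dimensional.*

*Proof.* Every edge lies on at least two triangles, which have no other edge in common. Hence $E$ and all the sets $E-g$, $g\in E$, are solutions. Their incidence vectors are affinely independent. $\square$

## 3. Facets and separation

### 3.1. Facet defining cycle inequalities

We now come to the main theorem.

**Theorem 2** ([6, Theorem 5]). *Let $G$ be complete and $K\ge3$. Let $(V_0,\dots,V_p)$ be a partition of $V$ with $p\ge K$, and let $e=st$ with $s\in V_0$ and $t\in V_p$. The cycle inequality (2.2) defines a facet of $\mathcal P(G,K)$ if and only if*

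1. *$p=K$,*
2. *$|V_0|=|V_p|=1$,*
3. *$|V_i|+|V_{i+1}|\ge3$ for $i=0,\dots,p-1$.*

*Proof.* Since $n\ge p+1\ge 4$, the polytope is full dimensional. Let $B$ be the set of edges that are not long, so that $E$ is the disjoint union of $B$, $T$ and $\{e\}$. Call a solution $F$ *tight* if $x^F(T)=x^F_e$. This means that $F\setminus B$ is either empty or equal to $\{e,f\}$ for some $f\in T$.

*Necessity.* A facet lies in only one hyperplane. So if (2.2) defines a facet, then some tight solution avoids $e$, and each $f\in T$ belongs to some tight solution.

A tight solution that avoids $e$ is contained in $B$. The edges of $B$ leaving $V_0\cup\dots\cup V_i$ are those of $[V_i,V_{i+1}]$, so there are at least two of them. This is condition 3.

Let $w\in V_0$, and let $f\in T$ join $w$ to a node of $V_2$. In a tight solution containing $f$, a ring through $e$ gives an $(s,t)$-path in $B+f$ with at most $K-1$ edges. The level rises by at most 2 along $f$ and by at most 1 along every other edge, hence by at most $K$ in total. But it rises by $p\ge K$. Therefore $p=K$, the path uses $f$, and the level increases at every step. In particular $s$ is the only node of the path in $V_0$, so $w=s$. Thus $V_0=\{s\}$, and by symmetry $V_p=\{t\}$.

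*Sufficiency.* Assume conditions 1–3, and let $a^\top x=\alpha$ be an equation satisfied by all tight solutions. It is enough to show that it is a multiple of $x(T)-x_e=0$.

Call a cycle $v_0v_1\dots v_Kv_0$ with $v_i\in V_i$ a *frame*. It consists of $e$ and $K$ edges of $B$. Each of its chords belongs to $T$ and splits it into two rings.

Let $g\in B$. By condition 3 we can write $g=yz$, where $y$ lies in a class $V_j$ with at least two nodes. By condition 2, $0<j<K$. Choose a frame that contains $z$ but not $y$, and form $F$ from it as follows:

- add the chord $v_{j-1}v_{j+1}$, which creates a triangle $v_{j-1}v_jv_{j+1}$ containing $z$;
- join $y$ to the two nodes of this triangle other than $z$;
- join each remaining node off the frame to $v_{i-1}$ and $v_i$, where $i\ge1$ is its level.

The chord puts itself and every edge of the frame on a ring. Every other node is attached by two edges of $B$ that form a triangle with an edge already present. Hence $F$ is a tight solution, and $g\notin F$. Since $g$ closes a triangle in $F$, the set $F+g$ is a tight solution too. Therefore $a_g=0$ for all $g\in B$.

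Next, $B$ is the union of the complete graphs on the sets $V_i\cup V_{i+1}$, each of which has at least three nodes. So $B$ is a tight solution, and $\alpha=0$.

Finally, every $f\in T$ is a chord of some frame. So $B+e+f$ is a tight solution, and $a_f=-a_e$. The equation is thus $-a_e\,(x(T)-x_e)=0$. $\square$

### 3.2. Separation

Let $\bar x\ge0$ be a rational vector indexed by the edges of an arbitrary graph $G$.

**Lemma 3.** *Let $K\in\{3,4\}$ and let $s,t$ be distinct nodes. An $(s,t)$-labelling that minimizes $\bar x(L(\ell))$ can be found in polynomial time, with at most one minimum cut computation. This remains true if the levels of some nodes are prescribed.*

*Proof.* Let $N=V\setminus\{s,t\}$. An edge between $s$ and $t$ is always long and can be ignored.

If $K=3$, no edge inside $N$ is long. A node of $N$ pays for its edges to $t$ at level 1, and for its edges to $s$ at level 2. So the nodes can be treated independently.

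If $K=4$, build a network on $s$, $t$ and two copies $v,v'$ of each $v\in N$. For $u,v\in N$, an edge $sv$ gives an arc $(s,v)$, an edge $vt$ gives an arc $(v',t)$, and an edge $uv$ gives arcs $(u,v')$ and $(v,u')$. Each arc has the value of its edge as capacity. Add arcs $(v,v')$ of infinite capacity.

The source side $S$ of an $(s,t)$-cut has finite capacity exactly when $v\in S$ implies $v'\in S$. Hence the formula
$$\ell(v)=3-|S\cap\{v,v'\}|,\qquad v\in N,$$
is a bijection between the finite cuts and the labellings. The arc $(s,v)$ leaves $S$ exactly when $\ell(v)\ge2$. The arc $(v',t)$ does so exactly when $\ell(v)\le2$, and the arc $(u,v')$ exactly when $\ell(u)=1$ and $\ell(v)=3$. Each long edge is therefore counted once, and no other edge is counted. So the cut has capacity $\bar x(L(\ell))$.

To prescribe $\ell(v)$, force $v$ and $v'$ to the required sides by infinite arcs from $s$ or to $t$. $\square$

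**Theorem 3** ([6, Lemma 1 and Theorem 6]). *Let $K\in\{3,4\}$ and let $\bar x\ge0$ be rational. In polynomial time one can*

1. *find, for distinct nodes $s$ and $t$, an edge set of minimum $\bar x$-weight that meets every $(s,t)$-path with at most $K-1$ edges;*
2. *find a cycle inequality violated by $\bar x$, or decide that there is none.*

*Proof.* By Lemma 1, the edge sets that meet all these paths are exactly the supersets of the sets $L(\ell)$, where $\ell$ is an $(s,t)$-labelling. So the first statement follows from Lemma 3.

For the second, we may add edges of value zero so that all pairs of nodes are adjacent. Consider a cycle inequality $x(T)\ge x_e$ with $e=st$. The edges outside $T+e$ form a connected spanning graph in which every $(s,t)$-path has at least $K$ edges. By Lemma 1, some onto $(s,t)$-labelling satisfies $L(\ell)-e\subseteq T$. Its cycle inequality is violated whenever the given one is.

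It therefore suffices to minimize $\bar x(L(\ell))$ over the onto labellings, for each edge $e$. For this, prescribe one node at each of the levels $1,\dots,K-1$ in all $O(n^3)$ ways, and apply Lemma 3. $\square$

**Remark 1.** If $\bar x\le1$ and $\bar x$ satisfies (2.1), no level has to be prescribed, and one minimum cut per edge is enough. Indeed, if $\ell$ misses a level $i$, then $L(\ell)$ contains $\delta(\{v:\ell(v)<i\})$. Hence $\bar x(L(\ell)-e)\ge2-\bar x_e\ge\bar x_e$, so a violated labelling is automatically onto.

At other points some care is needed. Let $K=4$, let $G$ consist of two disjoint triangles joined by an edge $e$, and let $\bar x=x^E$. Then $e$ lies on no ring, yet no cycle inequality for $e$ is violated, because $T=\emptyset$ would force $V_2=\emptyset$. This is why Lemma 1 has a connectivity hypothesis, which is not stated in [6, Remark 1].

## 4. Concluding remarks

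We have proved the characterization of facet defining cycle inequalities in complete graphs from one count along a ring and one construction on a frame. The other classes of inequalities studied in [6] have not been treated here.

The same proof applies when solutions are required to be 2-node connected. For complete $G$, inequality (2.2) then defines a facet if and only if conditions 1 and 2 hold and $|V_i|\ge2$ for $0<i<K$. Lemma 2 and the count along a ring are unchanged. The new condition is necessary because an intermediate class with a single node is a cut node of $B$. It is sufficient because it implies condition 3 and makes $B$, and hence $B+e+f$, 2-node connected, while the sets $F$ and $F+g$ built on a frame are always 2-node connected.

It would be interesting to know whether similar sparse constructions shorten the facet proofs for the cyclomatic and cycle partition inequalities of [6].
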